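# On regularized optimal execution problems and their spectral measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study portfolio execution when a Markov diffusion drives liquidity and volatility through bounded continuous coefficients, and temporary impact is a nondegenerate power law of exponent $\phi$. In the regularized problem, a terminal penalty $A$ replaces the requirement of complete execution. We ask how much of the constrained problem, $A=\infty$, can be read from moderate penalties. For $\phi\leqslant1$, we prove that the optimal trading speed, as a function of $A$, is a positive mixture of the speeds of risk-neutral markets with constant liquidity. This fails for every $\phi>1$. For $\phi\leqslant 1$, we then combine the solutions for distinct penalties $A_1,\dots,A_n$, with explicit market-independent weights, into a speed lying between the constrained one and that of the penalty $\widehat A$ given by $\sum_j\arcsin\big((A_j/\widehat A)^{1/(2\phi)}\big)=\pi/2$. No market-independent linear rule guarantees more, and no continuous one gains more than a factor depending on $\phi$. If, in addition, volatility is bounded away from zero or the trader is risk neutral, we solve the constrained problem by a geometrically convergent series of linear expectations.

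## 1. Introduction

A trader who must unwind a large position by a deadline faces two costs. Trading quickly moves the price against her, and trading slowly leaves her exposed to its fluctuations. Almgren and Chriss [4] turned this trade-off into an optimization problem with linear price impact and constant coefficients. Later work replaced linear impact by a power law [2], which the data suggest is concave [5], and allowed liquidity and volatility to be random [3].

With random coefficients, complete execution leads to an equation with infinite terminal value. A standard remedy is to charge a penalty of size $A$ on the remaining inventory and let $A\to\infty$. This is done with backward stochastic differential equations in [6, 14]. Souza and Thamsten [19] do it with viscosity solutions, for merely continuous coefficients and impact exponents $\phi\in\,]0,1]$. They show that the solution is monotone in $A$, and propose to approximate the constrained problem by choosing $A$ large.

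Another approach expands the solution near the deadline [12, 13]. Ackermann, Kruse and Popier [1] recently derived from it an Euler scheme with error bounds, when the impact coefficient is an Itô process with bounded coefficients. They point out that no explicit solution is available in general. For linear impact, Barger and Lorig [7] compute corrections to the constant-coefficient solution.

In the present work, we take the model of [19] and ask whether large penalties are needed at all. Can the solutions for several small penalties be combined into one that behaves like the solution for a large penalty, with no further knowledge of the market?

For $\phi\leqslant1$ they can. Let $-v^A(t,\boldsymbol y)|q|^{1+\phi}$ be the value function. The optimal trading speed is proportional to $f^A:=(v^A)^{1/\phi}$, and we prove that

$$
f^A(t,\boldsymbol y)=\int_{[0,\infty[}\frac{A^{1/\phi}}{A^{1/\phi}+w}\,\rho_{t,\boldsymbol y}(dw)\qquad(0<A\leqslant\infty)
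$$

for a finite positive measure $\rho_{t,\boldsymbol y}$, which we call the spectral measure (Theorem 3.5). The restriction $\phi\leqslant1$ is necessary (Proposition 3.9).

From this representation we obtain an addition law for penalties (Theorem 4.1). Under the square-root law, for example, the penalties $3$ and $4$ add up to $5$, and the penalties $1,\frac12,\frac13,\dots$ suffice to recover the constrained optimal strategy. The law is optimal among linear rules. Among continuous rules, it is optimal for $\phi=1$ and optimal up to a constant for $\phi<1$ (Theorem 4.4).

The same structure governs the dependence on the coefficients. If volatility is bounded away from zero or the trader is risk neutral, a perturbation series around constant coefficients converges geometrically. This holds for bounded fluctuations of any size, uniformly in $A\in\,]0,\infty]$ (Theorem 4.5). Unlike the scheme in [1], it requires no regularity beyond continuity.

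The closest work on the dependence on $A$ is that of Schied [17]. He represents $v^A$ as a log-Laplace functional of a superprocess when $\phi\geqslant1$, a range which meets ours only at linear impact. For $\phi=1$ the problem is quadratic, and a spectral measure is to be expected from the spectral theorem. Such measures are classical for linear composite materials [8, 11, 15], where series in the contrast and their acceleration are also well known [10], and we borrow these ideas. What is new is that the structure persists for $\phi<1$, where the problem is not quadratic. Our tools are closure properties of complete Bernstein functions [18], the Chebyshev–Markov rational functions [9], and Newman's use of Blaschke products in derivative bounds [16].

Section 2 describes the model. Section 3 constructs the spectral measure, and Section 4 treats the constrained problem. Section 5 concludes, and two auxiliary proofs are in the appendices.

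Throughout, $T>0$ is the horizon, and the filtration satisfies the usual conditions and supports Brownian motions $B$ and $\boldsymbol W$. For $\phi>0$, we write

$$
p:=1+\phi,\qquad r:=1+\tfrac1\phi,\qquad a:=A^{1/\phi},\qquad e_a(w):=\frac a{a+w},\qquad e_\infty:=1,
$$

and likewise $a_j=A_j^{1/\phi}$ and $\widehat a=\widehat A^{1/\phi}$. The space $\mathbb L^p$ consists of the progressively measurable $\nu$ with $\mathbb E\int_0^T|\nu_u|^pdu<\infty$. The symbol $[s^n]$ extracts the $n$-th Taylor coefficient at $s=0$.

## 2. The model

### 2.1. State processes

The trader chooses a turnover rate $\nu\in\mathbb L^p$. Her inventory, the price and a $d$-dimensional factor evolve according to

$$
dQ_u=\nu_u\,du,\qquad dS_u=\sigma(\boldsymbol y_u)\,dB_u,\qquad d\boldsymbol y_u=\boldsymbol\alpha(\boldsymbol y_u)\,du+\boldsymbol\beta(\boldsymbol y_u)\,d\boldsymbol W_u .
$$

She pays an impact cost $\kappa(\boldsymbol y_u)|\nu_u|^\phi$ per share. As in [19], we always assume the following.

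- **(H1)** $\boldsymbol\alpha$ and $\boldsymbol\beta$ are Lipschitz.
- **(H2)** $\kappa$ and $\sigma$ are continuous, with $0<\underline\kappa\leqslant\kappa\leqslant\overline\kappa$ and $0\leqslant\underline\sigma\leqslant\sigma\leqslant\overline\sigma$.

### 2.2. Performance criteria and the value functions

Given a risk aversion $\gamma\geqslant0$ and a penalty $A\in[0,\infty[$, the value function of the regularized problem is

$$
J_A(t,q,\boldsymbol y):=-\inf_{\nu\in\mathbb L^p}\mathbb E_{t,q,\boldsymbol y}\left[\int_t^T\big\{\kappa(\boldsymbol y_u)|\nu_u|^p+\gamma\sigma^p(\boldsymbol y_u)|Q_u|^p\big\}du+A|Q_T|^p\right].
$$

To define the constrained value $J_\infty$, we drop the last term and restrict $\nu$ to $\mathcal U_c:=\{\nu\in\mathbb L^p:Q_T=0\text{ a.s.}\}$.

A *market* is a choice of the factor and of $\kappa,\sigma,\gamma$. It is *flat* if $\kappa$ is constant and $\gamma=0$. We abbreviate

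$$
\ell:=\kappa^{-1/\phi},\qquad\lambda:=\gamma\sigma^p .
$$

An inequality holds *in every market* if it holds for all these choices and all $(t,\boldsymbol y)\in[0,T[\,\times\mathbb R^d$, with $\phi$ fixed.

## 3. Analysis of the regularized problem

### 3.1. The Hamilton–Jacobi–Bellman equation

Let $\mathcal L$ be the generator of the factor. The substitution $J_A=-v|q|^p$ reduces the HJB equation to $\partial_tv+\mathcal Lv+\lambda-\phi\ell v^r=0$, with $v(T,\cdot)=A$. In the notation of [19], $v=-z$. We use the integral form

$$
v(t,\boldsymbol y)=A+\mathbb E_{t,\boldsymbol y}\int_t^T(\lambda-\phi\ell v^r)(u,\boldsymbol y_u)\,du. \tag{3.1}
$$

The following facts are essentially contained in [6, 19]. Those papers take $A$ large, so we include a proof in Appendix A.

**Proposition 3.1.** *Let $\phi>0$.*

*(i) For $A\in[0,\infty[$, equation (3.1) has a unique bounded nonnegative solution $v^A$. It is continuous, and it is positive for $t<T$ if $A>0$ or $\inf\lambda>0$. If $A<A'$, then $0<v^{A'}-v^A\leqslant A'-A$.*

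*(ii) We have $v^A\leqslant\overline\kappa(T-t)^{-\phi}+T\sup\lambda$. Hence $v^\infty:=\lim_{A\to\infty}v^A$ is finite for $t<T$.*

*(iii) For $A\in[0,\infty]$, we have $J_A=-v^A|q|^p$. With $f^A:=(v^A)^{1/\phi}$, the optimal strategy from time zero is*

$$
\nu^A_t=-(\ell f^A)(t,\boldsymbol y_t)\,Q^A_t,\qquad Q^A_t=q\exp\left(-\int_0^t(\ell f^A)(u,\boldsymbol y_u)\,du\right). \tag{3.2}
$$

*Moreover, $\nu^A\to\nu^\infty$ in $\mathbb L^p$ as $A\to\infty$.*

We call $\ell f^A$ the trading speed. If we multiply $A$, $\kappa$ and $\lambda$ by the same positive constant, then $v^A$ is multiplied by that constant. In a flat market, (3.1) gives

$$
f^A=w\,e_a(w),\qquad\text{where } w=\frac1{\ell\,(T-t)}. \tag{3.3}
$$

### 3.2. Some previous results

The class $\mathcal B$ of complete Bernstein functions consists of the functions

$$
g(x)=bx+\int_{[0,\infty[}\frac x{x+w}\,\rho(dw)\qquad(x>0), \tag{3.4}
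$$

where $b\geqslant0$ and $\rho$ is a positive measure with $\int(1+w)^{-1}\rho(dw)<\infty$. We use these facts from [18, Chapters 3, 6 and 7].

- The function $g$ determines $b$ and $\rho$.
- A nonnegative function belongs to $\mathcal B$ if and only if it has a holomorphic extension to $\mathbb C\,\setminus\,]-\infty,0]$ with nonnegative imaginary part on the upper half-plane.
- The class $\mathcal B$ is closed under finite pointwise limits.
- If $g\in\mathcal B$, then $e^{-g}$ is completely monotone, that is, $(-1)^n(e^{-g})^{(n)}\geqslant0$ for all $n\geqslant0$.

The next lemma is an integral version of closure properties in [18, Chapter 7].

**Lemma 3.2.** *(i) If $g,h\in\mathcal B$ are nonzero, then $(1/g+1/h)^{-1}\in\mathcal B$.*

*(ii) Let $0<\phi\leqslant1$, let $g_\iota\in\mathcal B$ depend measurably on $\iota$, and let $\mu$ be a finite measure with $\int g_\iota(1)^\phi\mu(d\iota)<\infty$. Then $\left(\int g_\iota^\phi\,\mu(d\iota)\right)^{1/\phi}\in\mathcal B$.*

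*Proof.* For $0\leqslant\vartheta<\pi$, let $K_\vartheta$ be the set of nonzero complex numbers with argument in $[0,\vartheta]$. It is stable under sums and under integrals against nonzero positive measures.

Let $\arg\zeta=\vartheta$; the lower half-plane is handled by conjugation. By (3.4), each nonzero $g\in\mathcal B$ satisfies

$$
g(\zeta)\in K_\vartheta,\qquad|g(\zeta)|\leqslant g(1)\sup_{w\geqslant0}\frac{|\zeta|(1+w)}{|\zeta+w|}.
$$

In (i), the sum $1/g(\zeta)+1/h(\zeta)$ lies in the conjugate of $K_\vartheta$. Its reciprocal is therefore holomorphic and lies in $K_\vartheta$.

In (ii), we may discard the $g_\iota$ that vanish identically. By the bound above, $\int g_\iota(\zeta)^\phi\mu(d\iota)$ is holomorphic. It lies in $K_{\phi\vartheta}$, because $\phi\vartheta<\pi$. Hence its principal power of order $1/\phi$ is holomorphic and lies in $K_\vartheta$. ∎

### 3.3. A splitting scheme

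We approximate (3.1) by alternating expectations with the exact flow of the nonlinear term, which is $\Psi_L(v):=v(1+Lv^{1/\phi})^{-\phi}$. Fix $t<T$ and $0<A<\infty$. Put $h=(T-t)/N$ and $t_i=t+ih$, and define

$$
V_N:=A,\qquad V_i(\boldsymbol y):=\mathbb E_{t_i,\boldsymbol y}\Big[\big(h\lambda+\Psi_{h\ell}(V_{i+1})\big)(\boldsymbol y_{t_{i+1}})\Big]. \tag{3.5}
$$

These functions are bounded and positive.

**Lemma 3.3.** *As $N\to\infty$, we have $V_0(\boldsymbol y)\to v^A(t,\boldsymbol y)$.*

*Proof.* The map $\Psi_L$ is $1$-Lipschitz, since $\Psi_L'(v)=(1+Lv^{1/\phi})^{-p}$. Also, $|\Psi_L(v)-v+\phi Lv^r|\leqslant CL^2$ for bounded $v\geqslant0$.

Set $Y_u:=v^A(u,\boldsymbol y_u)$ and $G_u:=\lambda(\boldsymbol y_u)-\phi\ell(\boldsymbol y_u)Y_u^r$. By (3.1) and the Markov property,

$$
Y_{t_i}=\mathbb E\Big[Y_{t_{i+1}}+\int_{t_i}^{t_{i+1}}G_u\,du\,\Big|\,\mathcal F_{t_i}\Big].
$$

Therefore $\delta_i:=\mathbb E_{t,\boldsymbol y}|V_i(\boldsymbol y_{t_i})-Y_{t_i}|$ satisfies $\delta_N=0$ and

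$$
\delta_i\leqslant\delta_{i+1}+Ch^2+\mathbb E_{t,\boldsymbol y}\int_{t_i}^{t_{i+1}}|G_u-G_{t_{i+1}}|\,du .
$$

We sum over $i$. The process $G$ is bounded and continuous, so dominated convergence gives $\delta_0\to0$. ∎

### 3.4. Existence and uniqueness of the spectral measure

**Theorem 3.4.** *Let $0<\phi\leqslant1$. Consider markets with a common factor, and penalties $A_x\in\,]0,\infty[$, indexed by $x>0$. Suppose that*

$$
x\mapsto A_x^{1/\phi},\qquad x\mapsto\kappa_x(\boldsymbol y)^{1/\phi},\qquad x\mapsto\lambda_x(\boldsymbol y)^{1/\phi}
$$

*belong to $\mathcal B$ for each $\boldsymbol y$. Then the solutions $v_x$ of (3.1) are such that $x\mapsto v_x(t,\boldsymbol y)^{1/\phi}$ belongs to $\mathcal B$, for all $t<T$ and all $\boldsymbol y$. The same holds with $A_x\equiv\infty$.*

*Proof.* We show by backward induction that $V_i(\boldsymbol y)^{1/\phi}$ belongs to $\mathcal B$ as a function of $x$. For $i=N$, this is a hypothesis. If it holds for $i+1$, then

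$$
\Psi_{h\ell}(V_{i+1})^{1/\phi}=\left(\frac1{V_{i+1}^{1/\phi}}+\frac h{\kappa^{1/\phi}}\right)^{-1}
$$

belongs to $\mathcal B$ at each state, by Lemma 3.2(i). We then apply Lemma 3.2(ii) twice, first to the sum in (3.5) and then to the expectation. This completes the induction.

Lemma 3.3 and closure under pointwise limits give the first assertion. For the second, we take $A_x$ constant and let it tend to infinity. ∎

**Theorem 3.5.** *Let $0<\phi\leqslant1$. For each market and each $(t,\boldsymbol y)\in[0,T[\,\times\mathbb R^d$, there is a unique finite positive measure $\rho_{t,\boldsymbol y}$ on $[0,\infty[$ such that*

$$
f^A(t,\boldsymbol y)=\int e_a(w)\,\rho_{t,\boldsymbol y}(dw)\qquad(0<A\leqslant\infty). \tag{3.6}
$$

*Proof.* Theorem 3.4, with $A_x=x^\phi$ and fixed coefficients, shows that $a\mapsto f^A(t,\boldsymbol y)$ has a unique representation (3.4). This function is bounded by Proposition 3.1(ii), so $b=0$. By monotone convergence, the total mass is $f^\infty(t,\boldsymbol y)$. ∎

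### 3.5. Some properties of the optimal strategy

The first consequence is that linear inequalities between penalties need only be checked in flat markets.

**Corollary 3.6.** *Let $0<\phi\leqslant1$, $A_1,\dots,A_n\in\,]0,\infty]$ and $c_1,\dots,c_n\in\mathbb R$. If $\sum_jc_jf^{A_j}\geqslant0$ in every flat market, then the same holds in every market.*

*Proof.* By (3.3), we have $\sum_jc_je_{a_j}(w)\geqslant0$ for $w>0$, and hence for $w=0$. We integrate this against $\rho_{t,\boldsymbol y}$. ∎

The second strengthens the monotonicity of the inventory proved in [19, Section 4].

**Corollary 3.7.** *Let $0<\phi\leqslant1$, $q\neq0$ and $t<T$. On each path of the factor, $Q^A_t/q$ is a completely monotone function of $A^{1/\phi}$. For fixed $A\in\,]0,\infty]$, it is also a completely monotone function of $\gamma^{1/\phi}$.*

*Proof.* In either variable, $f^A(u,\boldsymbol y_u)$ belongs to $\mathcal B$ by Theorem 3.4. So does the integral in (3.2), by Lemma 3.2(ii) with exponent one. ∎

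### 3.6. The role of concavity

The following markets, whose liquidity is revealed before any substantial trading, will also be used in Section 4.

**Lemma 3.8.** *Let $\phi>0$, and let $\mu$ be a probability measure on an interval $[\delta,M]\subset\,]0,\infty[$. There is a sequence of markets with $\gamma=0$ such that*

$$
v^A_k(0,\boldsymbol 0)\longrightarrow\int(1/a+x)^{-\phi}\mu(dx)\qquad(0<A\leqslant\infty).
$$

*Proof.* Let $dy^1=du$ and $dy^2=(T/2-y^1)^+dW$, starting from the origin. After time $T/2$, the second coordinate stays equal to a nondegenerate Gaussian variable $X$. Choose continuous functions $g_k:\mathbb R\to[\delta,M]$ such that the law of $g_k(X)$ converges weakly to $\mu$. Let $\chi\geqslant0$ be continuous, supported in $[T/2,T]$, and of integral one. Set $\ell_k(\boldsymbol y):=1/k+\chi(y^1)g_k(y^2)$.

After $T/2$, equation (3.1) reduces along each path to $(v^{-1/\phi})'=-\ell_k$. Thus

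$$
v^A_k(T/2,\boldsymbol y_{T/2})=\big(1/a+T/(2k)+g_k(X)\big)^{-\phi}\leqslant\delta^{-\phi}.
$$

Since $v_k^A(u,\boldsymbol y_u)$ is a submartingale, this bound also holds for $u\leqslant T/2$. By (3.1), $v^A_k(0,\boldsymbol 0)$ differs from the mean of the variable above by at most $\phi T\delta^{-p}/(2k)$, uniformly in $A$. The result follows. ∎

**Proposition 3.9.** *Let $\phi>1$. If $\gamma\underline\sigma>0$, then $a\mapsto f^A(t,\boldsymbol y)$ is not concave, for any $t<T$ and $\boldsymbol y$. Concavity also fails in some market with $\gamma=0$. In particular, the conclusions of Theorem 3.5 and Corollary 3.6 are false for $\phi>1$.*

*Proof.* If $\gamma\underline\sigma>0$, Proposition 3.1(i) gives $v^0>0$ and $0<v^A-v^0\leqslant a^\phi$. So $a\mapsto f^A$ is strictly increasing and has zero derivative at the origin. It cannot be concave.

Suppose now that concavity held whenever $\gamma=0$. Apply Lemma 3.8 with mass $\frac12$ at each of $\delta$ and $1$, and let $\delta\to0$. It follows that

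$$
a\mapsto a\big(1+(1+a)^{-\phi}\big)^{1/\phi}-a
$$

is concave on $]0,\infty[$. This function is positive and tends to zero at infinity, which is a contradiction.

The last assertion holds because $a\mapsto e_a(w)$ is concave. ∎

## 4. Analysis of the constrained problem

In this section, $0<\phi\leqslant1$.

### 4.1. An addition law for penalties

Let $A_1,\dots,A_n\in\,]0,\infty[$ be distinct, with $n\geqslant2$. By monotonicity, there is a unique $\widehat A>\max_jA_j$ such that

$$
\sum_{j=1}^n\theta_j=\frac\pi2,\qquad\text{where }\theta_j:=\arcsin\sqrt{a_j/\widehat a}. \tag{4.1}
$$

The inequalities $2\theta_j/\pi\leqslant\sin\theta_j\leqslant\theta_j$ give

$$
\frac2\pi\sum_j\sqrt{a_j}\leqslant\sqrt{\widehat a}\leqslant\sum_j\sqrt{a_j}. \tag{4.2}
$$

Thus $n$ penalties from a fixed compact subset of $]0,\infty[$ yield $\widehat A$ of order $n^{2\phi}$. We define

$$
c_j:=\sin^2\theta_j\prod_{k\neq j}\frac{\sin(\theta_j+\theta_k)}{\sin(\theta_j-\theta_k)},\qquad\widetilde f:=\sum_{j=1}^nc_jf^{A_j}.
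$$

**Theorem 4.1.** *We have $\sum_jc_j=1$ and, in every market,*

$$
f^{\widehat A}\leqslant\widetilde f\leqslant\min\{f^\infty,\,2f^{\widehat A}\}. \tag{4.3}
$$

*Consequently, for $q\neq0$, the inventory $\widetilde Q:=q\prod_j(Q^{A_j}/q)^{c_j}$ satisfies $|Q^\infty_t|\leqslant|\widetilde Q_t|\leqslant|Q^{\widehat A}_t|$ on every path and at all times.*

*Proof.* Put $\tau_j:=\tan\theta_j$ and $\Theta(\omega):=\sum_j\arctan(\tau_j/\omega)$ for $\omega>0$. Then $\Theta(1)=\pi/2$ and

$$
\sin^2\Theta(\omega)=\frac12-\frac14\left(\prod_j\frac{\omega+i\tau_j}{\omega-i\tau_j}+\prod_j\frac{\omega-i\tau_j}{\omega+i\tau_j}\right).
$$

This even rational function vanishes at infinity and has simple poles at $\pm i\tau_j$. Comparing residues gives

$$
\sin^2\Theta(\omega)=\sum_j\frac{\tau_j^2}{\omega^2+\tau_j^2}\prod_{k\neq j}\frac{\tau_j+\tau_k}{\tau_j-\tau_k}.
$$

The last product equals the one in the definition of $c_j$.

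Now set $\omega^2=w/(w+\widehat a)$. Since $\tau_j^2=a_j/(\widehat a-a_j)$, we have

$$
\frac{\omega^2\tau_j^2}{\omega^2+\tau_j^2}=\sin^2\theta_j\,\frac w{w+a_j}.
$$

Hence $\omega^2\sin^2\Theta(\omega)=\sum_jc_j(1-e_{a_j}(w))$. Letting $w\to\infty$ shows that $\sum_jc_j=1$. As $e_{\widehat a}(w)=1-\omega^2$, we obtain

$$
H(w):=\sum_jc_je_{a_j}(w)=1-\omega^2\sin^2\Theta(\omega)=e_{\widehat a}(w)+\omega^2\cos^2\Theta(\omega). \tag{4.4}
$$

In particular, $e_{\widehat a}\leqslant H\leqslant1$.

For $0<\omega\leqslant1$, concavity of the arctangent gives $\pi/2\leqslant\Theta(\omega)\leqslant\pi/(2\omega)$. Therefore

$$
\omega^2\cos^2\Theta(\omega)\leqslant\min\Big\{\omega^2,\ \frac{\pi^2}4(1-\omega)^2\Big\}\leqslant1-\omega^2, \tag{4.5}
$$

where we use the first term of the minimum for $\omega\leqslant\frac12$ and the second otherwise. So $H\leqslant2e_{\widehat a}$.

Integrating these bounds against $\rho_{t,\boldsymbol y}$ proves (4.3). The last assertion follows from (3.2), since $\widetilde Q$ has trading speed $\ell\widetilde f$. ∎

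**Remark 4.2.** For $n=2$, we have $\widehat a=a_1+a_2$, and the weights are those of Richardson extrapolation in $1/a$. For $\phi=\frac12$, the penalties $2,7,11$ give $\widehat A=14$, with weights $\frac1{117}(5,-130,242)$.

**Corollary 4.3.** *Let $A_1,A_2,\ldots\in\,]0,\infty[$ be distinct, with $\sum_jA_j^{1/(2\phi)}=\infty$. Let $\widetilde f_n$ and $\widetilde\nu^n$ be the function and the turnover rate built from the first $n$ of them. Then $\widetilde f_n\to f^\infty$ pointwise for $t<T$, and $\widetilde\nu^n\to\nu^\infty$ in $\mathbb L^p$.*

*Proof.* By (4.2), $\widehat A_n\to\infty$. Theorem 4.1 gives the pointwise convergence of speeds and inventories, together with $|\widetilde\nu^n|\leqslant2|\nu^{\widehat A_n}|$. The right-hand side converges in $\mathbb L^p$, so the family $|\widetilde\nu^n|^p$ is uniformly integrable. ∎

### 4.2. Optimality of the addition law

**Theorem 4.4.** *Let $A_1,\dots,A_n$ and $\widehat A$ be as in (4.1). Suppose that $A'\in\,]0,\infty[$ and a continuous function $\Gamma:\,]0,\infty[^n\to\mathbb R$ satisfy*

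$$
f^{A'}\leqslant\Gamma(f^{A_1},\dots,f^{A_n})\leqslant f^\infty\quad\text{in every market.}
$$

*If $\Gamma$ is linear, or if $\phi=1$, then $A'\leqslant\widehat A$. In all cases, $A'\leqslant C_\phi\widehat A$, where $C_\phi$ depends only on $\phi$.*

*Proof.* Write $b:=(A')^{1/\phi}$.

*Step 1: linear rules.* By (3.3), a linear rule yields a combination $\widetilde H$ of the $e_{a_j}$ with $e_b\leqslant\widetilde H\leqslant1$ on $[0,\infty[$. We show that this forces $b\leqslant\widehat a$. Suppose that $b>\widehat a$. Since $\widetilde H(0)=H(0)=1$, we can write

$$
\widetilde H(w)-H(w)=\frac{wP(w)}{\prod_j(w+a_j)},\qquad\deg P\leqslant n-2 .
$$

By (4.5), $H-e_{\widehat a}=O(w^{-2})$ at infinity. Hence the coefficient of $w^{n-2}$ in $P$ is

$$
\lim_{w\to\infty}w\,(\widetilde H-H)(w)\geqslant b-\widehat a>0 .
$$

As $w$ increases from $0$ to $\infty$, the angle $\Theta$ decreases from $n\pi/2$ to $\pi/2$. Let $w_2>\dots>w_n=0$ be defined by $\Theta=m\pi/2$ at $w_m$. By (4.4), $H=1$ at $w_m$ for even $m$, and $H=e_{\widehat a}$ at $w_m$ for odd $m$. For $m=n$, the corresponding identity holds up to $O(w^2)$ as $w\to0$. It follows that $(-1)^mP(w_m)\leqslant0$ for $2\leqslant m\leqslant n$.

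By Lagrange interpolation, the coefficient of $w^{n-2}$ in $P$ is also

$$
\sum_{m=2}^n\frac{P(w_m)}{\prod_{k\neq m}(w_m-w_k)} .
$$

The $m$-th denominator has sign $(-1)^m$, so this sum is nonpositive. This is a contradiction.

*Step 2: continuous rules.* We claim that some linear combination $g$ of the functions $(1/a_j+x)^{-\phi}$ satisfies

$$
(1/b+x)^{-\phi}\leqslant g(x)\leqslant x^{-\phi}\qquad(x>0). \tag{4.6}
$$

Let $E$ be the span of these $n$ functions and the constants. For $k\geqslant2$, consider the open convex set

$$
O_k:=\big\{g\in C([1/k,k]):(1/b+x)^{-\phi}-1/k<g(x)<x^{-\phi}+1/k\big\}.
$$

Suppose that $E$ does not meet $O_k$. By the Hahn–Banach theorem, there is a nonzero signed measure on $[1/k,k]$ that annihilates $E$ and is nonnegative on $O_k$. Since $1\in E$, we may normalize its positive and negative parts $\mu_\pm$ to be probability measures. Taking the infimum over $O_k$ gives

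$$
\int(1/b+x)^{-\phi}d\mu_+\geqslant\int x^{-\phi}d\mu_-+\frac2k .
$$

On the other hand, the numbers $F_j:=\big(\int(1/a_j+x)^{-\phi}d\mu_\pm\big)^{1/\phi}$ do not depend on the sign. Lemma 3.8 and the continuity of $\Gamma$ give

$$
\left(\int(1/b+x)^{-\phi}d\mu_+\right)^{1/\phi}\leqslant\Gamma(F_1,\dots,F_n)\leqslant\left(\int x^{-\phi}d\mu_-\right)^{1/\phi},
$$

which is a contradiction.

So there are functions $g_k\in E\cap O_k$. They are uniformly bounded on $[1,2]$, and $E$ is a finite-dimensional space of analytic functions. A subsequence therefore converges to some $g\in E$ satisfying (4.6). Letting $x\to\infty$ shows that its constant term vanishes. This proves the claim.

*Step 3: conclusion.* If $\phi=1$, then $\widetilde H(w):=g(1/w)/w$ is as in Step 1, so $b\leqslant\widehat a$. If $\phi<1$, then (4.6) and Lemma B.1 give

$$
A'=b^\phi\leqslant g(0)\leqslant C_\phi\Big(\sum_j\sqrt{a_j}\Big)^{2\phi},
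$$

and we conclude by (4.2). ∎

In particular, if the series in Corollary 4.3 converges, then the penalties that continuous rules can guarantee remain bounded as $n\to\infty$.

### 4.3. A series solution of the constrained problem

We now vary the coefficients instead of the penalty. Assume that $\gamma=0$ or $\underline\sigma>0$. Choose $\Lambda>1$ with $\Lambda\geqslant(\overline\kappa/\underline\kappa)^{1/\phi}$ and, if $\gamma>0$, with $\Lambda\geqslant(\overline\sigma/\underline\sigma)^r$. Centering $\ell$, and $\lambda^{-1/\phi}$ if $\gamma>0$, at the midpoints of their ranges, we can write

$$
\ell=\ell_0(1+\varepsilon\xi),\qquad\lambda=\lambda_0(1+\varepsilon\eta)^{-\phi},\qquad\varepsilon:=\frac{\Lambda-1}{\Lambda+1}. \tag{4.7}
$$

Here $\ell_0>0$ and $\lambda_0\geqslant0$ are constants, and $\xi,\eta:\mathbb R^d\to[-1,1]$ are continuous. Any decomposition of this form will do.

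Fix $A\in\,]0,\infty]$. Let $v_0(t)$ be the solution for the constant coefficients $\ell_0,\lambda_0$. Put $f_0:=v_0^{1/\phi}$ and $D(t,u):=\exp\big(-p\ell_0\int_t^uf_0\big)$. For $n\geqslant1$, define recursively

$$
\begin{aligned}
g_n&:=[s^n]\Big\{\lambda_0(1+s\eta)^{-\phi}-\phi\ell_0(1+s\xi)\Big(\sum_{j<n}v_js^j\Big)^r\Big\},\\
v_n(t,\boldsymbol y)&:=\int_t^TD(t,u)\,\mathbb E_{t,\boldsymbol y}[g_n(u,\boldsymbol y_u)]\,du,\\
f_n&:=[s^n]\Big(\sum_{j\leqslant n}v_js^j\Big)^{1/\phi}.
\end{aligned} \tag{4.8}
$$

Each step takes one linear expectation of known functions, with a deterministic discount. Finally, let $\mathsf T_N$ be the Chebyshev polynomial of degree $N$, and define the numbers $b_{N,n}$ by

$$
1-\frac{\mathsf T_N(\omega)}{\mathsf T_N(-1/\varepsilon)}=(1+\varepsilon\omega)\sum_{n<N}b_{N,n}(-\omega)^n .
$$

**Theorem 4.5.** *Assume that $\gamma=0$ or $\underline\sigma>0$, and let $A\in\,]0,\infty]$. The integrals in (4.8) converge absolutely. For every $N\geqslant1$, on $[0,T[\,\times\mathbb R^d$,*

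$$
\Big|f^A-\sum_{n<N}\varepsilon^nf_n\Big|\leqslant\Big(\frac{\Lambda-1}{\Lambda+1}\Big)^Nf^A \tag{4.9}
$$

*and*

$$
\Big|f^A-\sum_{n<N}b_{N,n}f_n\Big|\leqslant\frac{f^A}{\mathsf T_N(1/\varepsilon)}\leqslant2\Big(\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1}\Big)^Nf^A. \tag{4.10}
$$

*For $A=\infty$, no fixed linear combination of $f_0,\dots,f_{N-1}$ has worst relative error below $1/\mathsf T_N(1/\varepsilon)$ over all data of the form (4.7).*

*Proof.* *Step 1: a second spectral measure.* For $-1<s<1$, replace $\varepsilon$ by $s$ in the coefficients (4.7), and mark the resulting objects with the superscript $[s]$. Write $s=(1-x)/(1+x)$ with $x>0$. For $\omega\in[-1,1]$, set

$$
k_\omega(x):=\frac x{1+x}\cdot\frac1{1+s\omega}=\frac x{(1+\omega)+(1-\omega)x}.
$$

Each $k_\omega$ belongs to $\mathcal B$. Conversely, the substitution $w=(1+\omega)/(1-\omega)$ in (3.4) writes every member of $\mathcal B$ as $\int k_\omega\,\mathfrak m(d\omega)$, with $\mathfrak m$ finite and positive. The linear term corresponds to an atom at $\omega=1$.

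Multiply $A$, $\kappa^{[s]}$ and $\lambda^{[s]}$ by $(x/(1+x))^\phi$. Their powers of order $1/\phi$ become $ak_0$, $k_{\xi(\boldsymbol y)}/\ell_0$ and $\lambda_0^{1/\phi}k_{\eta(\boldsymbol y)}$. By scaling and Theorem 3.4, the function $x\mapsto\frac x{1+x}f^{[s]}$ belongs to $\mathcal B$. Hence

$$
f^{[s]}(t,\boldsymbol y)=\int_{[-1,1]}\frac{\mathfrak m_{t,\boldsymbol y}(d\omega)}{1+s\omega}, \tag{4.11}
$$

where $\mathfrak m_{t,\boldsymbol y}$ is a positive measure of mass $f_0(t)$.

*Step 2: the Taylor coefficients.* By (4.11), $f^{[s]}$ extends holomorphically to $|s|<1$, with positive real part. It satisfies $|f^{[s]}|\leqslant2f_0$ for $|s|\leqslant\frac12$. So $v^{[s]}=(f^{[s]})^\phi$ and

$$
G^{[s]}:=\lambda^{[s]}-\phi\ell^{[s]}(f^{[s]})^p+p\ell_0f_0\,v^{[s]}
$$

are holomorphic as well. For $|s|\leqslant\frac12$, they are bounded by $Cf_0^\phi$ and $C(1+f_0^p)$, respectively.

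For real $s$ and $t<T'<T$, equation (3.1) with the integrating factor $D$ gives

$$
v^{[s]}(t,\boldsymbol y)=\mathbb E_{t,\boldsymbol y}\Big[D(t,T')\,v^{[s]}(T',\boldsymbol y_{T'})+\int_t^{T'}D(t,u)\,G^{[s]}(u,\boldsymbol y_u)\,du\Big].
$$

This includes $A=\infty$, since the equation on $[t,T']$ passes to the limit by bounded convergence. The bounds above allow us to compare the coefficients of $s^n$, for $n\geqslant1$. Because $\phi r=p$, the $n$-th coefficient of $v^{[s]}$ cancels in $[s^n]G^{[s]}$. What remains is the expression $g_n$, formed from the lower coefficients.

If $A<\infty$, we may take $T'=T$, and the boundary term vanishes. If $A=\infty$, Proposition 3.1 and comparison with the cost in a flat market give

$$
\frac1{T-u}\leqslant\ell_0f_0(u)\leqslant\frac C{T-u},\qquad\text{so that}\qquad D(t,u)\leqslant\Big(\frac{T-u}{T-t}\Big)^p .
$$

By Cauchy's estimates, the boundary term is then $O(T-T')$ and the integrand is bounded, so we can let $T'\to T$. In both cases, induction shows that the Taylor coefficients of $v^{[s]}$ are the $v_n$ of (4.8). Consequently, $f_n=\int(-\omega)^n\,\mathfrak m_{t,\boldsymbol y}(d\omega)$.

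*Step 3: the errors.* For any numbers $b_n$, put $R(\omega):=1-(1+\varepsilon\omega)\sum_{n<N}b_n(-\omega)^n$. Since $f^A=f^{[\varepsilon]}$, we get

$$
\Big|f^A-\sum_{n<N}b_nf_n\Big|=\Big|\int\frac{R(\omega)}{1+\varepsilon\omega}\,\mathfrak m_{t,\boldsymbol y}(d\omega)\Big|\leqslant f^A\max_{[-1,1]}|R| .
$$

The choices $R=(-\varepsilon\omega)^N$ and $R=\mathsf T_N/\mathsf T_N(-1/\varepsilon)$ give (4.9) and (4.10).

If $A=\infty$, $\gamma=0$ and $\xi$ equals a constant $\omega$, then $f^{[s]}=f_0/(1+s\omega)$, and the relative error is exactly $|R(\omega)|$. Now $R$ has degree at most $N$ and $R(-1/\varepsilon)=1$. Chebyshev's extremal property gives $\max_{[-1,1]}|R|\geqslant1/\mathsf T_N(1/\varepsilon)$. ∎

**Corollary 4.6.** *Let $A=\infty$, and let $F$ be either sum in Theorem 4.5, with relative error at most $\delta<\frac12$. The feedback strategy $\nu=-\ell FQ$ belongs to $\mathcal U_c$, and its expected cost is at most $(1-4\delta^2)^{-1}$ times the optimal one.*

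*Proof.* Let $q\neq0$, and write $F=(1+\vartheta)f^\infty$ with $|\vartheta|\leqslant\delta$. Then $|Q/q|\leqslant|Q^\infty/q|^{1/2}$, so $Q_T=0$. Bernoulli's inequality gives $(1+\vartheta)^p\leqslant(1+\vartheta)(1+\phi\vartheta)$. Hence the term $\Delta$ in the verification identity (A.1) satisfies

$$
\Delta=\frac{(1+\vartheta)^p-1-p\vartheta}{(1+\vartheta)^p}\,\kappa|\nu|^p\leqslant4\delta^2\kappa|\nu|^p .
$$

For $T'<T$, the rate $\nu$ is bounded on $[0,T']$. By (A.1), its expected cost on this interval is at most $(1-4\delta^2)^{-1}v^\infty(0,\boldsymbol y)|q|^p$. We conclude by letting $T'\to T$. ∎

## 5. Conclusions

For linear or concave power-law impact with bounded coefficients, one positive measure at each state encodes the solutions for all terminal penalties. Its total mass gives the solution of the constrained problem. This led to an addition law for penalties, and to the recovery of the constrained strategy from penalties that may even tend to zero. When volatility is bounded away from zero or the trader is risk neutral, the same structure gave a geometrically convergent series for the singular solution.

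Our estimates assume exact inputs. The weights $c_j$ and $b_{N,n}$ can be large and of either sign, and we make no claim about their numerical stability. We have also not determined the best constant $C_\phi$ in Theorem 4.4 for $\phi<1$.

## Appendix A. Proof of Proposition 3.1

Let $M:=A+T\sup\lambda$, and replace $v^r$ in (3.1) by the Lipschitz function $(v^+\wedge M)^r$. Under (H1) and (H2), Picard iteration gives a bounded continuous solution $v$. Write $\phi\ell(v^+\wedge M)^r=cv$, where $c\geqslant0$ is bounded. The Feynman–Kac formula gives

$$
v=\mathbb E_{t,\boldsymbol y}\Big[Ae^{-\int_t^Tc}+\int_t^Te^{-\int_t^uc}\,\lambda(\boldsymbol y_u)\,du\Big].
$$

So $0\leqslant v\leqslant M$, the truncation is inactive, and the positivity statement holds. In the same way, two bounded nonnegative solutions satisfy $v^{A'}-v^A=(A'-A)\,\mathbb E_{t,\boldsymbol y}\big[e^{-\int_t^Tc'}\big]$ for a bounded $c'\geqslant0$. This proves (i).

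The process $v^A(u,\boldsymbol y_u)+\int_t^u(\lambda-\phi\ell(v^A)^r)$ is a bounded martingale, and $|Q|^p$ has integrable variation when $\nu\in\mathbb L^p$. For $t\leqslant T'\leqslant T$, integration by parts gives

$$
\mathbb E\Big[\int_t^{T'}\big(\kappa|\nu|^p+\lambda|Q|^p\big)du+v^A(T',\boldsymbol y_{T'})|Q_{T'}|^p\Big]=v^A(t,\boldsymbol y)|q|^p+\mathbb E\int_t^{T'}\Delta\,du, \tag{A.1}
$$

where

$$
\Delta:=\kappa|\nu|^p+p\,v^A|Q|^\phi\operatorname{sign}(Q)\,\nu+\phi\ell(v^A)^r|Q|^p .
$$

By Young's inequality, $\Delta\geqslant0$, with equality exactly when $\nu=-\ell f^AQ$. This proves (iii) for finite $A$. Testing with the constant rate $-q/(T-t)$ proves (ii). By dominated convergence, (A.1) extends to $A=\infty$ when $T'<T$.

As $A\to\infty$, the processes (3.2) converge pointwise for $t<T$, and $Q_T^A\to Q_T^\infty$. The bound $A\,\mathbb E|Q^A_T|^p\leqslant v^\infty|q|^p$ gives $Q^\infty_T=0$. Let $\mathcal C(\nu)$ denote the expected running cost. By Fatou's lemma,

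$$
\mathcal C(\nu^\infty)\leqslant\liminf\mathcal C(\nu^A)\leqslant\limsup\mathcal C(\nu^A)\leqslant v^\infty|q|^p\leqslant\inf_{\mathcal U_c}\mathcal C .
$$

Hence $\nu^\infty\in\mathcal U_c$, and equality holds throughout. The same argument applies from any initial time. The inventory costs converge by bounded convergence, so $\mathbb E\int\kappa|\nu^A|^pdu\to\mathbb E\int\kappa|\nu^\infty|^pdu$. Together with pointwise convergence, this gives convergence in $\mathbb L^p$. ∎

## Appendix B. An endpoint inequality

**Lemma B.1.** *Let $0<\phi<1$, let $a_1,\dots,a_n>0$, and let $g(x)=\sum_jd_j(1+a_jx)^{-\phi}$ with real $d_j$. If $|g(x)|\leqslant x^{-\phi}$ for all $x>0$, then $|g(0)|\leqslant C_\phi\big(\sum_j\sqrt{a_j}\big)^{2\phi}$, where $C_\phi$ depends only on $\phi$.*

*Proof.* Replacing $g(x)$ by $c^\phi g(cx)$, we may assume that $\sum_j\sqrt{a_j}=1$. Set $R(x):=\sum_jd_j(1+a_jx)^{-1}$, so that $R(0)=g(0)$. The substitution $\tau=(x-s)/(1+a_js)$ in the $j$-th term gives

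$$
I(x):=\int_0^xR(\tau)\tau^{\phi-1}d\tau=\int_0^xg(s)(x-s)^{\phi-1}ds .
$$

Hence $|I|\leqslant\pi/\sin(\pi\phi)$.

Consider the rational function

$$
\Phi(\zeta):=\frac{1-5i\zeta}{(1-i\zeta)^3}\prod_j\frac{1+i\sqrt{a_j}\,\zeta}{1-i\sqrt{a_j}\,\zeta}.
$$

It satisfies $\Phi(0)=1$ and $\Phi'(0)=0$, and $\Phi(-\zeta)=\overline{\Phi(\zeta)}$ for real $\zeta$. Its zeros cancel the poles of $R(\zeta^2)$ in the upper half-plane. We integrate $R(\zeta^2)\Phi(\zeta)/\zeta$ along the real line, indenting at the origin, and take imaginary parts. This gives

$$
\pi R(0)=2\int_0^\infty R(\zeta^2)\operatorname{Im}\Phi(\zeta)\,\frac{d\zeta}\zeta=\int_0^\infty\zeta^{-2\phi}\operatorname{Im}\Phi(\zeta)\,d\big[I(\zeta^2)\big].
$$

On the real line, the product in $\Phi$ equals $e^{2i\Theta}$, where $\Theta(\zeta)=\sum_j\arctan(\sqrt{a_j}\,\zeta)$. We have $|\Theta'|\leqslant1$ and $|\Theta''|\leqslant\sum_ja_j\leqslant1$. Thus, with an absolute constant $C$,

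$$
|\operatorname{Im}\Phi|\leqslant C\zeta^2,\quad|\Phi'|\leqslant C\zeta\quad(0\leqslant\zeta\leqslant1),\qquad|\Phi|+|\Phi'|\leqslant C\zeta^{-2}\quad(\zeta\geqslant1).
$$

Since $\phi<1$, the function $\zeta^{-2\phi}\operatorname{Im}\Phi(\zeta)$ vanishes at $0$ and at $\infty$, and its total variation is bounded in terms of $\phi$ alone. Integrating by parts and using the bound on $I$ finishes the proof. ∎
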